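# Acceleration Destroys the Implicit Regularization of a ReLU Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vardi and Shamir showed that when gradient flow fits a single ReLU neuron with the square loss, it finds a solution of at most twice the minimal $\ell_2$ norm. We ask whether a faster optimizer can keep such a guarantee. Nesterov's method does so on every smooth convex loss and for every strictly monotonic activation. We prove that on a ReLU neuron it can converge to a zero-loss solution of arbitrarily large norm, already with four examples in $\mathbb R^3$ and for every step size up to the standard one. No unbounded function of the parameters is even an approximate regularizer for it, and it overfits noiseless data on which gradient descent generalizes. The cause is acceleration itself: any schedule of step sizes and momenta that guarantees a factor $\rho$ on ReLU neurons has worst-case error $\Omega(1/(\rho k))$ after $k$ steps on linear regression. On the positive side, the factor $2$ survives under mild momentum, and under acceleration with adaptive steps.

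## 1 Introduction

An overparameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. This preference is called *implicit regularization*. It is usually described by a function $\mathcal R$ of the parameters that the returned solution minimizes among all solutions.

Vardi and Shamir (2021) showed that gradient flow on a single ReLU neuron with the square loss has no nontrivial description of this kind. They also showed that it has an approximate one: the limit is at most twice as far from the initialization as the nearest zero-loss solution. This suffices for dimension-free generalization bounds, and they proposed approximate regularizers as a way forward.

In this paper we ask whether that guarantee is compatible with acceleration. There are two reasons to expect that it is. For strictly monotonic activations, momentum and step sizes do not affect which solution is reached. For smooth convex losses, Nesterov's accelerated method obeys the same factor $2$ as gradient descent. Nevertheless, for the ReLU the answer is negative for every fixed schedule. Our contributions are the following.

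- We give datasets of four examples in $\mathbb R^3$ on which Nesterov's method, started at zero, converges to a zero-loss solution of arbitrarily large norm, while the minimal norm is $\sqrt5$. We deduce that every approximate regularizer for this method is bounded, however weak the approximation.
- We give a distribution on the unit ball of $\mathbb R^{d+2}$, labeled by a ReLU neuron of norm $\sqrt5$, on which both gradient descent and Nesterov's method fit a sample of size $d/4$. Gradient descent has population loss at most $1/d$. Nesterov's method makes arbitrarily large errors on a constant fraction of the inputs.
- We consider all methods whose steps are prescribed nonnegative combinations of past negative gradients. If such a method guarantees a factor $\rho$ on ReLU neurons, then its worst-case loss on linear regression after $k$ steps is at least $1/(1600\rho k)$. Thus the $1/k$ rate of gradient descent is the best rate compatible with any constant factor.
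- We show that the heavy-ball method keeps the factor $2$ when $\eta\le(1-\beta)^2$, which is the right threshold up to a constant. We also show that an accelerated method with adaptive steps keeps the factor $2$, so the restriction to fixed schedules is necessary.

The negative results share one mechanism. Accelerated methods give large weights to late gradients, which is safe on a convex loss because late gradients are small. In a ReLU neuron, an inactive example with a positive label contributes loss but no gradient. An arbitrarily weak second example can activate it arbitrarily late, producing a gradient of constant size. An example with label zero then deflects the motion into a direction in which the loss is flat, and nothing pulls the parameters back.

### Related Work

**Single neurons.** Following Vardi and Shamir (2021), Azulay et al. (2021) found an exact regularizer for one hidden leaky-ReLU neuron, and Zhang et al. (2022) gave further obstructions to exact regularizers. Lai et al. (2026) showed that on high-dimensional random data, gradient descent on a ReLU neuron ends close to the minimum-norm solution. These works treat gradient flow or gradient descent. To our knowledge, the effect of acceleration on the factor-$2$ guarantee has not been studied.

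**Momentum and implicit bias.** Momentum does not change the selected solution in linear regression (Alvarez, 2000; Gunasekar et al., 2018) or in separable linear classification (Wang et al., 2022). It does in diagonal linear networks, where Papazov et al. (2024) identified $\eta/(1-\beta)^2$ as the governing quantity.

**Costs of acceleration.** The closest results in spirit are the trade-off between stability and convergence of Chen et al. (2018), and the exponential instability of Nesterov's method proved by Attia and Koren (2021). They concern convex losses, where the iterates of Nesterov's method stay in the factor-$2$ ball, so norm-based generalization bounds remain valid. Devolder et al. (2014) showed that accelerated methods accumulate oracle errors, whereas our gradients are exact. Guille-Escuret et al. (2022) ruled out accelerated rates on a large nonconvex class, whereas we require speed only on linear regression. The fact that fast rates require long steps, which may overshoot, appears in Kornowski and Shamir (2024) and Tsai et al. (2026). We use the standard step-sum bound behind it in Corollary 5.1.

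## 2 Preliminaries

**Single-neuron networks.** Norms are Euclidean, and all inputs satisfy $\|\mathbf x_i\|\le1$. The training loss is
$$\mathcal L(\mathbf w)=\frac1{2n}\sum_{i=1}^n\big(\sigma(\langle\mathbf x_i,\mathbf w\rangle)-y_i\big)^2 .$$
Unless stated otherwise, $\sigma(t)=\max\{t,0\}$, with the convention $\sigma'(0)=1$ of Vardi and Shamir (2021). An example is *active* at $\mathbf w$ if $\langle\mathbf x_i,\mathbf w\rangle\ge0$. We assume that $Z=\{\mathbf w:\mathcal L(\mathbf w)=0\}$ is nonempty. We write $\mathbf w^*$ for the point of $Z$ nearest to the initialization $\mathbf w_0$, and $D=\|\mathbf w^*-\mathbf w_0\|$.

Let $\tilde{\mathcal L}$ be obtained from $\mathcal L$ by deleting $\sigma$ from the terms with $y_i>0$. This function is convex and $1$-smooth, vanishes exactly on $Z$, and satisfies $\mathcal L\le\tilde{\mathcal L}$. Wherever all positively labeled examples are active, $\mathcal L$ and $\tilde{\mathcal L}$ have the same value and gradient.

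**Scheduled methods.** A *scheduled method* has the form
$$\mathbf w_k=\mathbf w_0-\sum_{j<k}h_{k,j}\nabla\mathcal L(\mathbf w_j),\qquad 0<h_{j+1,j}\le h_{j+2,j}\le\cdots, \tag{1}$$
where the coefficients do not depend on the data. The monotonicity says that each step is a nonnegative combination of the negative gradients seen so far. It excludes explicit regularization such as weight decay.

Gradient descent and the heavy-ball method are scheduled, for any sequences of positive step sizes and nonnegative momenta. So is the method of Nesterov (1983), given by $\mathbf v_0=\mathbf w_0$ and
$$\mathbf v_{k+1}=\mathbf w_k-\eta\nabla\mathcal L(\mathbf w_k),\qquad \mathbf w_k=\mathbf v_k+\beta_k(\mathbf v_k-\mathbf v_{k-1}),\qquad \beta_k=\frac{k-1}{k+2}, \tag{2}$$
where $\eta\in(0,1]$ and the second equation applies for $k\ge1$. Indeed, $\mathbf v_{k+1}-\mathbf v_k=\beta_k(\mathbf v_k-\mathbf v_{k-1})-\eta\nabla\mathcal L(\mathbf w_k)$ and $\mathbf w_{k+1}-\mathbf w_k=\beta_{k+1}(\mathbf v_{k+1}-\mathbf v_k)-\eta\nabla\mathcal L(\mathbf w_k)$.

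Scheduled methods are *equivariant*. Rotating the inputs and $\mathbf w_0$ rotates the trajectory. Multiplying the labels and $\mathbf w_0$ by a positive number scales it.

**The factor of a method.** The *factor* of a method is the supremum of
$$\liminf_{k\to\infty}\ \|\mathbf w_k-\mathbf w_0\|/D$$
over all datasets and all $\mathbf w_0\notin Z$. Gradient descent with $\eta\le2$ has factor at most $2$ (see Theorem 6.1).

## 3 Warm up – two cases where acceleration is harmless

Suppose first that $\sigma$ is strictly monotonic. Then $Z$ is an affine subspace orthogonal to the span of the inputs, and $\mathbf w_k-\mathbf w_0$ lies in that span. Hence a scheduled method that converges to a point of $Z$ converges to $\mathbf w^*$. This is the argument of Vardi and Shamir (2021, Theorem 3.1).

The second case is that of a convex loss. The following lemma is standard (cf. Beck and Teboulle, 2009). We need it for runs that begin at an arbitrary step, so we prove it in Appendix A.

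**Lemma 3.1.** *Let $f\ge0$ be convex and $1$-smooth, with $f(\bar{\mathbf w})=0$. Run Eq. 2 on $f$ for $k\ge j\ge1$, from arbitrary $\mathbf v_{j-1},\mathbf v_j$. Put $t_k=\frac{k+1}2$ and $\mathbf u_k=\mathbf v_{k-1}+t_k(\mathbf v_k-\mathbf v_{k-1})$. Then*
$$E_k=2\eta f(\mathbf v_k)+\|\mathbf v_k-\mathbf v_{k-1}\|^2\qquad\text{and}\qquad V_k=2\eta t_k^2f(\mathbf v_k)+\|\mathbf u_k-\bar{\mathbf w}\|^2$$
*are nonincreasing for $k\ge j$, and $(\mathbf v_k)$ is bounded. If the whole run from $\mathbf w_0$ is on $f$, then $\|\mathbf v_k-\bar{\mathbf w}\|\le\|\mathbf w_0-\bar{\mathbf w}\|$ for all $k$.*

In particular, on a convex loss we have $\|\mathbf v_k-\mathbf w_0\|\le2D$.

## 4 Nesterov's method has no approximate regularizer

In this section $\mathbf w_0=\mathbf 0$, and $\eta\in(0,1]$ is arbitrary but fixed.

### 4.1 The norm of the limit is unbounded

Write $\mathbf w=(b,r,\mathbf z)\in\mathbb R\times\mathbb R\times\mathbb R^d$. For small $\lambda,\nu>0$ we use four types of examples.

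| Type | Input | Label |
|---|---|---|
| 1 | $(1,0,\mathbf 0)$ | $1$ |
| 2 | $\lambda\,(0,1,\mathbf 0)$ | $2\lambda$ |
| 3 | $\frac18(-1,1,\mathbf 0)$ | $\frac18$ |
| 4 | $\nu\,(-2,1,-\boldsymbol\xi_i)$, with $\lVert\boldsymbol\xi_i\rVert=1$ | $0$ |

If all types occur, then $Z=\{(1,2,\mathbf z):\langle\boldsymbol\xi_i,\mathbf z\rangle\ge0\text{ for all }i\}$ and $\mathbf w^*=(1,2,\mathbf 0)$. We write $\mathbf w_k=(b_k,r_k,\mathbf z_k)$ and $\mathbf v_k=(\hat b_k,\hat r_k,\hat{\mathbf z}_k)$.

**Theorem 4.1.** *There are $\nu,\lambda_0\in(0,\frac13]$ and $c,C>0$, depending only on $\eta$, such that the following holds. Let $0<\lambda\le\lambda_0$, and consider a dataset in which each type makes up at least $\frac18$ of the examples.*

1. *The iterates of Nesterov's method are bounded, $\mathcal L(\mathbf v_k)\to0$, and $(\hat b_k,\hat r_k)\to(1,2)$.*
2. *Let $\mathbf s$ be a unit vector with $\langle\boldsymbol\xi_i,\mathbf s\rangle\ge\gamma>0$ for all $i$. Then $\langle\hat{\mathbf z}_k,\mathbf s\rangle$ is nondecreasing, and is at least $c\gamma/\lambda$ for all $k\ge C/\lambda$.*
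3. *Gradient descent with step size $\eta$ converges to a point of $Z$.*

*Proof sketch (the complete proof is in Appendix B).* After the first step, only types 1 and 2 are active. The coordinate $b$ settles near $1$, while $r$ rises slowly. At a step $j=\Theta(1/\lambda)$ it overtakes $b$, and type 3 becomes active.

By then $\beta_k$ is close to $1$, so $(b,r)$ follows an explicit damped oscillation around $(1,2)$. This oscillation never deactivates types 1–3, so the rest of the run is on the convex function $\tilde{\mathcal L}$. Within $O(1)$ steps it overshoots into the region $r>2b$, where type 4 gives $\mathbf z$ a velocity $\Omega(\gamma)$ along $\mathbf s$. No gradient ever opposes this velocity, and momentum preserves it for $\Omega(j)$ steps. ∎

Now take $d=1$, one example of each type, and $\xi=1$. The sequence $\hat z_k$ is monotone and bounded, which gives the following.

**Corollary 4.1.** *For every $B$ there is a dataset of four examples in $\mathbb R^3$ with $Z=\{(1,2,z):z\ge0\}$, on which Nesterov's method converges to $(1,2,\zeta)$ for some $\zeta\ge B$.*

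### 4.2 $\mathcal R$ is bounded

One might hope that some function other than the $\ell_2$ norm is approximately minimized. We rule this out, even when the approximation is measured by an arbitrary function $F$.

**Theorem 4.2.** *Let $\mathcal R:\mathbb R^3\to\mathbb R$, and let $F:\mathbb R\to\mathbb R$ be nondecreasing. Suppose that whenever Nesterov's method converges to a point $\mathbf w_\infty\in Z$, we have*
$$\mathcal R(\mathbf w_\infty)\le F(\mathcal R(\mathbf w))\qquad\text{for all }\mathbf w\in Z .$$
*Then $\mathcal R(\mathbf p')\le F(F(\mathcal R(\mathbf p)))$ for all linearly independent $\mathbf p,\mathbf p'$. In particular, $\mathcal R$ is bounded above.*

*Proof.* The planes $\mathbf p+\mathbf p^\perp$ and $\mathbf p'+\mathbf p'^\perp$ meet in a line, which contains points at every sufficiently large distance from $\mathbf p$. Take a large $\zeta$ from Corollary 4.1, and a point $\mathbf q$ on this line with $\|\mathbf q-\mathbf p\|=\zeta\|\mathbf p\|/\sqrt5$. A rotation and a scaling send $(1,2,0)$ to $\mathbf p$ and $(1,2,\zeta)$ to $\mathbf q$. By equivariance, there is a dataset with limit $\mathbf q\in Z$ and with $\mathbf p\in Z$. Hence $\mathcal R(\mathbf q)\le F(\mathcal R(\mathbf p))$.

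Next, consider the single example $(\mathbf p'/\|\mathbf p'\|,\|\mathbf p'\|)$. Its zero-loss set is $\mathbf p'+\mathbf p'^\perp$, which contains $\mathbf q$. The iterates are multiples of $\mathbf p'$, and $\mathbf v_1=\eta\mathbf p'$. Since $\sqrt{1+\eta}\,(1-\eta)<1$, Lemma A.1 with $a=\eta$ shows that the example stays active and that the limit is $\mathbf p'$. Hence $\mathcal R(\mathbf p')\le F(\mathcal R(\mathbf q))\le F(F(\mathcal R(\mathbf p)))$.

Finally, every nonzero vector is linearly independent of $(1,0,0)$ or of $(0,1,0)$, so $\mathcal R$ is bounded above. ∎

**Remark 4.1.** For gradient descent the hypothesis holds with $\mathcal R=\|\cdot\|$ and $F(t)=2t$. For Nesterov's method, if $\mathcal R\ge0$ and $F(t)=\rho t$ with $\rho\ge1$, then the values of $\mathcal R$ at any two nonzero points are within a factor $\rho^4$ of each other.

### 4.3 Nesterov's method overfits

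A large norm does not always harm prediction. Here it does.

**Theorem 4.3.** *For every $B\ge1$ and $d\ge4$ there is a distribution on the unit ball of $\mathbb R^{d+2}$, labeled in $[0,1]$ by a ReLU neuron of norm $\sqrt5$, with the following property. For every $n\le d/4$, with probability at least $1-6e^{-n/32}$ over $n$ i.i.d. examples:*

- *Gradient descent converges to a zero-loss solution whose population loss is at most $1/d$.*
- *Nesterov's method has $\mathcal L(\mathbf v_k)\to0$. Yet for all large $k$, the neuron $\mathbf v_k$ outputs at least $B$ on a set of inputs that has label $0$ and probability at least $1/50$.*

*Proof.* Draw the type uniformly, and draw $\boldsymbol\xi$ uniformly from the unit sphere of $\mathbb R^d$. By Hoeffding's inequality, each type has frequency at least $\frac18$, except with probability $4e^{-n/32}$.

Condition on the number $N\le d/4$ of examples of type 4. The $\boldsymbol\xi_i$ are distributed as the normalized rows of an $N\times d$ standard Gaussian matrix. Except with probability $2e^{-t^2/2}$, the singular values of that matrix are within $\sqrt N+t$ of $\sqrt d$ (Davidson and Szarek, 2001, Theorem II.13). Take $t=\sqrt d/4$. Then the singular values lie in $[\sqrt d/4,\,7\sqrt d/4]$, and each row has norm at most $7\sqrt d/4$. So the matrix with rows $\boldsymbol\xi_i$ has smallest singular value at least $\frac17$. Hence some vector of norm at most $7\sqrt N$ has inner product $1$ with every $\boldsymbol\xi_i$, and Theorem 4.1 applies with $\gamma=1/(4\sqrt d)$.

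Gradient descent converges to some $(1,2,\mathbf z)$, and $\|\mathbf z\|\le\sqrt5$ by Theorem 6.1. Only type 4 contributes to its population loss, which equals $\nu^2\|\mathbf z\|^2/(16d)\le1/d$.

For Nesterov's method we have $\|\hat{\mathbf z}_k\|\ge c/(4\lambda\sqrt d)$ for all large $k$. A coordinate of a fresh $\boldsymbol\xi$ has second moment $1/d$ and fourth moment at most $3/d^2$. By the Paley–Zygmund inequality and symmetry,
$$\Pr\Big[-\langle\boldsymbol\xi,\hat{\mathbf z}_k\rangle\ge\frac{\|\hat{\mathbf z}_k\|}{2\sqrt d}\Big]\ge\frac3{32}.$$
So with probability at least $\frac3{128}>\frac1{50}$, a fresh input has type 4 and pre-activation at least $\nu\big(\hat r_k-2\hat b_k+\frac c{8\lambda d}\big)$. Since $\hat r_k-2\hat b_k\to0$, it suffices to take $\lambda=\min\{\lambda_0,\frac{c\nu}{16Bd}\}$. ∎

## 5 No accelerated schedule has a finite factor

We now show that a different schedule cannot help. The next theorem says that the weight given to any single gradient can be turned into permanent displacement.

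**Theorem 5.1.** *Fix a scheduled method, an index $l\ge0$, and any nonzero $\mathbf w_0\in\mathbb R^3$. There is a dataset of at most three examples, with $D>0$, on which*
$$\|\mathbf w_k-\mathbf w_0\|\ge\frac{h_{k,l}}{100}\,D\qquad\text{for all }k>l .$$

*Proof.* By equivariance, we may choose $\mathbf w_0\ne\mathbf 0$ ourselves. Write $\mathbf w=(b,r,z)$.

*Case 1: $\sum_{m<l}h_{l,m}<1$.* Take $\mathbf w_0=(0,0,-1)$ and the single input $(0,0,-1)/\sqrt2$ with label $0$. Then $D=1$ and
$$z_k=-1+\tfrac12\sum_{m<k}h_{k,m}\,\sigma(-z_m).$$
Thus $z_m\ge-1$ for all $m$, and so $z_l\le-\frac12$. The term $m=l$ gives $z_k-z_0\ge h_{k,l}/4$.

*Case 2: $\sum_{m<l}h_{l,m}\ge1$.* Let $j<l$ be the largest index for which $T:=\sum_{m=j}^{l-1}h_{l,m}\ge1$. By the maximality of $j$ and the monotonicity in Eq. 1,
$$\sum_{m=j+1}^{i-1}h_{i,m}<1\qquad\text{for all }i\le l. \tag{3}$$
Let $p=1/(4T)$, let $\epsilon>0$ be small, and consider
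$$\mathcal L=\frac p2(\sigma(r)-1)^2+\frac1{16}\sigma(r-z)^2+\frac\epsilon2(\sigma(b+r)-2)^2 .$$
This is the loss of the inputs $\sqrt{3p}\,(0,1,0)$, $\sqrt{3/8}\,(0,1,-1)$, $\sqrt{3\epsilon}\,(1,1,0)$ with labels $\sqrt{3p}$, $0$, $2\sqrt{3\epsilon}$. The inputs lie in the unit ball, and $Z=\{(1,1,z):z\ge1\}$.

We arrange for the first example to become active exactly at step $j$. Define $\delta_i=\epsilon\sum_{m<i}h_{i,m}(1-2\delta_m)$ for $i\le j$. For small $\epsilon$ we have $0=\delta_0<\dots<\delta_j=O(\epsilon)$. Take $\mathbf w_0=(1+\delta_j,-\delta_j,0)$. By induction, only the third example is active before step $j$, and $\mathbf w_i=\mathbf w_0+\delta_i(1,1,0)$ for $i\le j$. In particular, $r_j=z_j=0$.

To follow the steps $j\le i\le l$, consider the recursion without the third example:
$$\bar z_i=\frac18\sum_{m=j}^{i-1}h_{i,m}\,\sigma(\bar r_m-\bar z_m),\qquad \bar r_i=p\sum_{m=j}^{i-1}h_{i,m}(1-\bar r_m)-\bar z_i .$$
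Put $s_i=p\sum_{m=j}^{i-1}h_{i,m}$, so that $0=s_j<s_{j+1}<\dots<s_l=\frac14$. We claim that
$$0\le\bar z_i\le\tfrac18s_i,\qquad \tfrac58s_i\le\bar r_i\le s_i. \tag{4}$$
This is clear for $i=j$. Suppose that it holds below $i$. In the sum defining $\bar z_i$, the term $m=j$ vanishes, and the other terms have $\sigma(\bar r_m-\bar z_m)\le s_i$. So Eq. 3 gives the bound on $\bar z_i$. The bound on $\bar r_i$ follows because $1-\bar r_m\in[\frac34,1]$.

Let $\epsilon\to0$. The gradient of the third term of $\mathcal L$ tends to zero on bounded sets. The gradient of the first two terms is exactly $(0,-p,0)$ at step $j$, and is continuous wherever $r>0$. Since $\bar r_i>0$ for $i>j$, induction gives $(r_i,z_i)\to(\bar r_i,\bar z_i)$ for $j\le i\le l$.

By Eq. 4 we have $\bar r_l-\bar z_l\ge\frac18$, and also $D\to\sqrt2$. Fix $\epsilon$ so small that $r_l-z_l\ge0.12$ and $D\le1.5$. Then for every $k>l$,
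$$z_k=\frac18\sum_{m<k}h_{k,m}\,\sigma(r_m-z_m)\ge0.015\,h_{k,l}\ge\frac{h_{k,l}}{100}\,D .\qquad∎$$

**Corollary 5.1.** *Suppose that a scheduled method has factor at most $\rho$, where $\rho\ge1$. Then for every $k\ge1$ there is a linear regression problem with $D=1$ on which*
$$\mathcal L(\mathbf w_k)\ge\frac1{1600\,\rho k}.$$
*Hence every scheduled method whose worst-case rate on linear regression is $o(1/k)$, even along a subsequence, has infinite factor.*

*Proof.* By Theorem 5.1, all the coefficients are at most $100\rho$. Take $\mathcal L(w)=\frac a2(w-1)^2$ with $a=1/(200\rho k)$, and $w_0=0$. By induction, $0\le w_i\le100\rho\,a\,i\le\frac12$ for $i\le k$. So $\mathcal L(w_k)\ge a/8$. ∎

The same bound holds for any output whose coefficients lie between $0$ and $h_{k,j}$, such as $\mathbf v_k$ in Eq. 2 or an average of the iterates. Gradient descent attains the rate $1/k$ with factor at most $2$, so the dependence on $k$ is optimal. Acceleration without momentum is covered too: the silver step sizes of Altschuler and Parrilo (2023) are unbounded, and therefore have infinite factor.

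**Remark 5.1.** An arbitrary schedule need not converge, and Theorem 5.1, unlike Theorem 4.1, does not assert that it does. However, the displacement is along a ray contained in $Z$. So the zero-loss solution nearest to $\mathbf w_k$ obeys the same lower bound, as does the limit if there is one. We do not know whether the dependence on $\rho$ in Corollary 5.1 is optimal.

## 6 When the factor $2$ survives

Both positive results use a quantitative form of the inequality behind Theorem 5.1 of Vardi and Shamir (2021). Let $\Lambda(\mathbf w)$ be the part of $\mathcal L(\mathbf w)$ contributed by the active examples. Then
$$\langle\nabla\mathcal L(\mathbf w),\mathbf w-\mathbf w^*\rangle\ge2\Lambda(\mathbf w)\ge\|\nabla\mathcal L(\mathbf w)\|^2. \tag{5}$$
To see this, let $e_i=\langle\mathbf x_i,\mathbf w\rangle-y_i$ for an active example. If $y_i>0$ then $\langle\mathbf x_i,\mathbf w-\mathbf w^*\rangle=e_i$, and if $y_i=0$ then $\langle\mathbf x_i,\mathbf w-\mathbf w^*\rangle\ge e_i\ge0$. This gives the first inequality. The second is Cauchy–Schwarz.

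### 6.1 Mild momentum

The heavy-ball method with $\eta>0$ and $\beta\in[0,1)$ is $\mathbf w_{k+1}=\mathbf w_k-\eta\nabla\mathcal L(\mathbf w_k)+\beta(\mathbf w_k-\mathbf w_{k-1})$, with $\mathbf w_{-1}=\mathbf w_0$.

**Theorem 6.1.** *If $\eta(1+\beta)\le2(1-\beta)^2$, then $\|\mathbf w_k-\mathbf w^*\|\le D$ for all $k$, so the factor is at most $2$. For all $\eta$ and $\beta$, the factor is at least $\frac{\sqrt\eta}{2(1-\beta)}$.*

*Proof.* Let $\mathbf g_k=\nabla\mathcal L(\mathbf w_k)$ and $H=\eta/(1-\beta)$. As in Ghadimi et al. (2015), consider $\mathbf u_k=\mathbf w_0-H\sum_{j<k}\mathbf g_j$. Then $\mathbf w_k-\mathbf u_k=H\sum_{j<k}\beta^{k-j}\mathbf g_j$ and $\mathbf w_{k+1}=\beta\mathbf w_k+(1-\beta)\mathbf u_{k+1}$. By Eq. 5,
$$\|\mathbf u_{k+1}-\mathbf w^*\|^2\le\|\mathbf u_k-\mathbf w^*\|^2-(2H-H^2)\|\mathbf g_k\|^2+H^2\sum_{j<k}\beta^{k-j}\big(\|\mathbf g_k\|^2+\|\mathbf g_j\|^2\big).$$
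Summing over $k<K$ gives
$$\|\mathbf u_K-\mathbf w^*\|^2\le D^2-H\Big(2-H\,\frac{1+\beta}{1-\beta}\Big)\sum_{k<K}\|\mathbf g_k\|^2\le D^2 .$$
Each $\mathbf w_k$ is a convex combination of $\mathbf u_0,\dots,\mathbf u_k$, which proves the first claim.

For the second, take $\mathcal L(w)=\frac12\sigma(-w)^2$ and $w_0=-1$. The steps lie in $[0,H]$. Let $v$ be their supremum and $S$ their sum. Each step is at least $\beta$ times the previous one, so $S\ge v/(1-\beta)$. At least $1/(2v)$ iterates satisfy $w_k\le-\frac12$, so $S=H\sum_k\sigma(-w_k)\ge H/(4v)$. Multiplying the two bounds gives $S^2\ge\eta/(4(1-\beta)^2)$. ∎

### 6.2 Adaptive steps

The following method is the accelerated level method of Lan (2015), with one cutting plane and known optimal value. We change only the cut, which uses $\Lambda$ in place of $\mathcal L$ so that it remains valid without convexity. Let $\mathbf u_0=\mathbf v_0=\mathbf w_0$ and $\tau_k=2/(k+2)$, and set
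$$\mathbf w_k=(1-\tau_k)\mathbf v_k+\tau_k\mathbf u_k,\qquad \mathbf v_{k+1}=(1-\tau_k)\mathbf v_k+\tau_k\mathbf u_{k+1},$$
where $\mathbf u_{k+1}$ is the projection of $\mathbf u_k$ onto $\{\mathbf u:\Lambda(\mathbf w_k)+\langle\nabla\mathcal L(\mathbf w_k),\mathbf u-\mathbf w_k\rangle\le0\}$. In linear regression we take $\Lambda=\mathcal L$.

**Proposition 6.1.** *This method has factor at most $2$ on ReLU neurons, and satisfies $\mathcal L(\mathbf v_k)\le2D^2/k^2$ on linear regression.*

*Proof.* By Eq. 5, which also holds in linear regression, each set onto which we project contains $\mathbf w^*$. Hence
$$\|\mathbf u_{k+1}-\mathbf w^*\|^2\le\|\mathbf u_k-\mathbf w^*\|^2-\|\mathbf u_{k+1}-\mathbf u_k\|^2 .$$
All iterates are convex combinations of the $\mathbf u_k$, so they stay within distance $D$ of $\mathbf w^*$.

In linear regression, the tangent to $\mathcal L$ at $\mathbf w_k$ is at most $\mathcal L(\mathbf v_k)$ at $\mathbf v_k$ and at most $0$ at $\mathbf u_{k+1}$. By smoothness,
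$$\mathcal L(\mathbf v_{k+1})\le(1-\tau_k)\mathcal L(\mathbf v_k)+\tfrac12\tau_k^2\|\mathbf u_{k+1}-\mathbf u_k\|^2 .$$
Multiplying by $(k+1)(k+2)$ and summing gives $k(k+1)\mathcal L(\mathbf v_k)\le2D^2$. ∎

## References

- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530, 2023.
- F. Alvarez. On the minimizing property of a second order dissipative system in Hilbert spaces. *SIAM J. Control Optim.*, 2000.
- A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.
- S. Azulay et al. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. *ICML*, 2021.
- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
- Y. Chen, C. Jin and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
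- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
- E. Ghadimi, H. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.
- C. Guille-Escuret et al. Gradient descent is optimal under lower restricted secant inequality and upper error bound. *NeurIPS*, 2022.
- S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.
- G. Kornowski and O. Shamir. Open problem: Anytime convergence rate of gradient descent. *COLT*, 2024.
- K.-W. Lai, G. Wang, M. Tao and V. Muthukumar. How does the ReLU activation affect the implicit bias of gradient descent on high-dimensional neural network regression? arXiv:2603.04895, 2026.
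- G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 2015.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
- H. Papazov, S. Pesme and N. Flammarion. Leveraging continuous time to understand momentum when training diagonal linear networks. *AISTATS*, 2024.
- C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.
- G. Vardi and O. Shamir. Implicit regularization in ReLU networks with the square loss. *COLT*, 2021. arXiv:2012.05156.
- B. Wang et al. Does momentum change the implicit regularization on separable data? *NeurIPS*, 2022.
- L. Zhang et al. Limitation of characterizing implicit regularization by data-independent functions. arXiv:2201.12198, 2022.

## Appendix A: Proof of Lemma 3.1

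Let $\mathbf g=\nabla f(\mathbf w_k)$. Smoothness and convexity give $f(\mathbf v_{k+1})\le f(\mathbf p)+\langle\mathbf g,\mathbf w_k-\mathbf p\rangle-\frac\eta2\|\mathbf g\|^2$ for every $\mathbf p$. Equivalently,
$$2\eta f(\mathbf v_{k+1})+\|\mathbf v_{k+1}-\mathbf p\|^2\le2\eta f(\mathbf p)+\|\mathbf w_k-\mathbf p\|^2. \tag{6}$$
Taking $\mathbf p=\mathbf v_k$ gives $E_{k+1}\le E_k$.

Now take $\mathbf p=\mathbf v_k+(\bar{\mathbf w}-\mathbf v_k)/t_{k+1}$. Then
$$t_{k+1}(\mathbf v_{k+1}-\mathbf p)=\mathbf u_{k+1}-\bar{\mathbf w},\qquad t_{k+1}(\mathbf w_k-\mathbf p)=\mathbf u_k-\bar{\mathbf w},$$
and $t_{k+1}^2f(\mathbf p)\le(t_{k+1}^2-t_{k+1})f(\mathbf v_k)\le t_k^2f(\mathbf v_k)$. Multiplying Eq. 6 by $t_{k+1}^2$ gives $V_{k+1}\le V_k$.

Since $\mathbf v_{k+1}$ is a convex combination of $\mathbf v_k$ and $\mathbf u_{k+1}$, we get $\|\mathbf v_k-\bar{\mathbf w}\|\le\max\{\|\mathbf v_j-\bar{\mathbf w}\|,\sqrt{V_j}\}$. For a run from $\mathbf w_0$ we have $\mathbf u_1=\mathbf v_1$, and Eq. 6 with $k=0$ and $\mathbf p=\bar{\mathbf w}$ gives $V_1\le\|\mathbf w_0-\bar{\mathbf w}\|^2$. ∎

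We also record the one-dimensional quadratic case.

**Lemma A.1.** *Let $f(w)=\frac a{2\eta}(w-\bar w)^2$ with $0<a\le\eta$. Run Eq. 2 on $f$ for $k\ge1$, from $w_1=v_1$, and let $R=|v_1-\bar w|$. Then for all $k\ge1$,*
$$|w_k-\bar w|\le\sqrt{1+a}\,R,\qquad|v_{k+1}-v_k|\le\sqrt a\,R,\qquad|v_k-\bar w|\le\frac{3R}{k\sqrt a}.$$

*Proof.* As $\beta_1=0$, we may take $v_0=v_1$. Then $E_k\le E_1$ reads $a(v_k-\bar w)^2+(v_k-v_{k-1})^2\le aR^2$, which gives the second bound. The first follows from $|w_k-\bar w|\le|v_k-\bar w|+|v_k-v_{k-1}|$ and Cauchy–Schwarz. The third follows from $V_k\le V_1\le2R^2$. ∎

## Appendix B: Proof of Theorem 4.1

Let $p_1,\dots,p_4\in[\frac18,\frac58]$ be the frequencies of the types, and let $I$ index the examples of type 4. Then
$$\mathcal L=\frac{p_1}2(\sigma(b)-1)^2+\frac{p_2\lambda^2}2(\sigma(r)-2)^2+\frac{p_3}{128}(\sigma(r-b)-1)^2+\frac{\nu^2}{2n}\sum_{i\in I}\sigma\big(r-2b-\langle\boldsymbol\xi_i,\mathbf z\rangle\big)^2 .$$
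Throughout, $\lambda,\nu\le\frac13$, and all implied constants depend only on $\eta$. We will require finitely many times that $\epsilon:=\lambda+\nu$ be below a threshold depending only on $\eta$. The constants $\nu$ and $\lambda_0$ are chosen to meet these requirements.

Put $a_1=\eta p_1$, $a_2=\eta p_2\lambda^2$ and $a_3=\eta p_3/64$, and note that $a_3\le a_1/8$. Every example is active at $\mathbf 0$, so
$$\mathbf w_1=\mathbf v_1=(a_1-a_3,\ a_3+2a_2,\ \mathbf 0).$$

### B.1 Before type 3 becomes active

Continue the run from $\mathbf v_1$ on $\mathcal L_0=\frac{p_1}2(b-1)^2+\frac{p_2\lambda^2}2(r-2)^2$. Let $j$ be the first $k\ge1$ with $r_k\ge b_k$. The coordinates evolve separately, and Lemma A.1 applies to $b$ and to $r$. For $b$ it gives
$$|b_k-1|\le\Big(1+\frac{a_1}2\Big)\Big(1-\frac{7a_1}8\Big)\le1-\frac{3a_1}8 ,$$
so $3a_1/8\le b_k<2$. For $r$ it gives $|\hat r_{k+1}-\hat r_k|\le2\lambda$, so $r_k\le a_1/8+2\lambda(k+1)$. Hence $j+1\ge a_1/(8\lambda)$.

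The lemma also gives $|\hat b_k-1|=O(1/k)$ and $|\hat r_k-2|=O(1/(\lambda k))$, and the same bounds follow for $b_k$ and $r_k$. Therefore $j$ is finite, and $j=\Theta(1/\lambda)$.

For $1\le k<j$ we have $r_k<b_k<2$. So all these gradients push $r$ upward, and $r_k\ge r_1>0$. Thus $0<r_k<b_k$ and $\mathbf z_k=\mathbf 0$, so exactly types 1 and 2 are active, and $\nabla\mathcal L(\mathbf w_k)=\nabla\mathcal L_0(\mathbf w_k)$. The run on $\mathcal L_0$ is therefore the true run up to and including $\mathbf v_j$ and $\mathbf w_j$.

The numbers $b_{j-1},b_j,\hat b_{j-1},\hat b_j$ are all $1+O(\lambda)$. The numbers $r_{j-1},r_j,\hat r_{j-1},\hat r_j$ are within $O(\lambda)$ of each other, with $r_{j-1}<b_{j-1}$ and $r_j\ge b_j$. Hence
$$\mathbf v_{j-1},\ \mathbf v_j,\ \mathbf w_j=(1+O(\lambda),\ 1+O(\lambda),\ \mathbf 0). \tag{7}$$

### B.2 After type 3 becomes active

On the cone $K=\{0\le b\le r\}$ we have $\nabla\mathcal L=\nabla\tilde{\mathcal L}$, and $\mathbf w_j\in K$. Continue the run from step $j$ on $\tilde{\mathcal L}$. We will show that $\mathbf w_k\in K$ for all $k\ge j$, so that this is the true run.

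By Eq. 7 we have $E_j=O(1)$. By Lemma 3.1, $\tilde{\mathcal L}(\mathbf v_k)$ and $\|\mathbf v_k-\mathbf v_{k-1}\|$ are $O(1)$ for all $k\ge j$. The function $(2\tilde{\mathcal L})^{1/2}$ is $1$-Lipschitz, so also $\tilde{\mathcal L}(\mathbf w_k)=O(1)$. By Cauchy–Schwarz, types 2 and 4 therefore contribute $O(\lambda)$ and $O(\nu)$, respectively, to $\nabla\tilde{\mathcal L}(\mathbf w_k)$. Moreover, $1-\beta_{k+1}=O(\lambda)$, so $\mathbf w_{k+1}=2\mathbf v_{k+1}-\mathbf v_k+O(\lambda)$.

Let $\mathbf e_k=(b_k-1,\,r_k-2)^\top$ and $\bar{\mathbf e}=(0,-1)^\top$. Types 1 and 3 contribute $A\mathbf e_k$ to $\eta\nabla\tilde{\mathcal L}(\mathbf w_k)$, where
$$A=\begin{pmatrix}a_1+a_3&-a_3\\-a_3&a_3\end{pmatrix}.$$
Together with Eq. 7, this gives
$$\mathbf e_j=\bar{\mathbf e}+O(\epsilon),\qquad\mathbf e_{j+1}=(\mathrm{Id}-2A)\bar{\mathbf e}+O(\epsilon),$$
$$\mathbf e_{k+1}=(\mathrm{Id}-A)(2\mathbf e_k-\mathbf e_{k-1})+O(\epsilon)\qquad(k>j).$$

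The matrix $A/\eta$ has trace at most $\frac23$ and determinant at least $2^{-12}$. So the eigenvalues of $A$ lie in $[2^{-12}\eta,\frac23]$. Put $q=\sqrt{1-2^{-12}\eta}<1$. For an eigenvalue $\sin^2\varphi$ with $\varphi\in(0,\frac\pi2)$, the recursion without error terms has characteristic roots $e^{\pm\mathrm i\varphi}\cos\varphi$. Its solution with initial values $1$ and $1-2\sin^2\varphi$ is
$$P_m=\cos^{m-1}\!\varphi\,\cos\big((m+1)\varphi\big).$$
It satisfies
$$|P_m|\le\min\{q,q^{m-1}\}\quad(m\ge1),\qquad\sum_{m\ge0}P_m=\operatorname{Re}\frac{e^{\mathrm i\varphi}}{\cos\varphi\,(1-e^{\mathrm i\varphi}\cos\varphi)}=0, \tag{8}$$
where the last equality uses $1-e^{\mathrm i\varphi}\cos\varphi=-\mathrm ie^{\mathrm i\varphi}\sin\varphi$.

Both roots have modulus at most $q$. So a unit error in one step has effect $O((m+1)q^m)$ after $m$ steps, and these effects are summable. Writing $P_m(A)$ for the corresponding function of the symmetric matrix $A$, we obtain
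$$\mathbf e_{j+m}=P_m(A)\bar{\mathbf e}+O(\epsilon)\qquad\text{uniformly in }m\ge0. \tag{9}$$

For $m\ge1$ write $P_m(A)\bar{\mathbf e}=(\alpha,\alpha')^\top$. By Eq. 8,
$$a_1\alpha^2+a_3(\alpha'-\alpha)^2\le q^2\,\bar{\mathbf e}^\top A\bar{\mathbf e}=q^2a_3 .$$
So $|\alpha'-\alpha|\le q$ and $|\alpha|\le\frac12$. By Eq. 9,
$$r_{j+m}-b_{j+m}\ge1-q-O(\epsilon),\qquad b_{j+m}\ge\tfrac12-O(\epsilon).$$
For small $\epsilon$ both are positive, so $\mathbf w_k\in K$ for all $k\ge j$.

By Lemma 3.1, the iterates are bounded and $\mathcal L(\mathbf v_k)\le\tilde{\mathcal L}(\mathbf v_k)\to0$. The terms of types 1 and 3 then force $(\hat b_k,\hat r_k)\to(1,2)$. This proves part 1.

### B.3 The displacement of $\mathbf z$

Let $\ell_m=(-2,1)\,P_m(A)\bar{\mathbf e}$. Then $\ell_0=-1$. By Eq. 8 we have $\sum_{m\ge1}\ell_m=1$ and $|\ell_m|\le\sqrt5\,q^{m-1}$. Choose $M$, depending only on $\eta$, with $\sum_{m>M}\sqrt5\,q^{m-1}\le\frac12$. Then $\ell_m\ge\frac1{2M}$ for some $1\le m\le M$. Put $l=j+m$, so that $l=\Theta(1/\lambda)$.

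By Eq. 9 we have $r_l-2b_l=\ell_m+O(\epsilon)$. Also $\|\mathbf z_l\|=O(\nu)$, because $\hat{\mathbf z}_{j-1}=\hat{\mathbf z}_j=\mathbf 0$ and only $m\le M$ gradients, each with $\mathbf z$-component $O(\nu)$, have acted since. So for small $\epsilon$,
$$r_l-2b_l-\langle\boldsymbol\xi_i,\mathbf z_l\rangle\ge\frac1{4M}\qquad\text{for all }i\in I .$$

Let $\Delta_k=\langle\hat{\mathbf z}_k-\hat{\mathbf z}_{k-1},\mathbf s\rangle$. Then $\Delta_1=0$ and
$$\Delta_{k+1}=\beta_k\Delta_k+\frac{\eta\nu^2}n\sum_{i\in I}\sigma\big(r_k-2b_k-\langle\boldsymbol\xi_i,\mathbf z_k\rangle\big)\langle\boldsymbol\xi_i,\mathbf s\rangle .$$
The sum is nonnegative. So $\Delta_k\ge0$ for all $k$, and $\Delta_{l+1}\ge\eta\nu^2\gamma/(32M)$. For $l<k\le2l$,
$$\Delta_k\ge\Delta_{l+1}\prod_{i=l+1}^{k-1}\frac{i-1}{i+2}=\Delta_{l+1}\,\frac{l(l+1)(l+2)}{(k-1)k(k+1)}\ge\frac{\Delta_{l+1}}8 .$$
Hence $\langle\hat{\mathbf z}_k,\mathbf s\rangle$ is nondecreasing, and is at least $\eta\nu^2\gamma\,l/(256M)$ for all $k\ge2l$. Since $\nu$ and $M$ depend only on $\eta$, and $l=\Theta(1/\lambda)$, this proves part 2.

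### B.4 Gradient descent

Gradient descent has the same $\mathbf w_1$. On $\mathcal L_0$, the coordinate $b_k$ increases geometrically from $a_1-a_3\ge7a_1/8$ to $1$. The coordinate $r_k$ increases from $a_3+2a_2\le a_1/8+2\lambda$ to $2$, in steps of size at most $2\lambda$. So the first $j$ with $r_j\ge b_j$ is finite and is $\Omega(1/\lambda)$. As in Section B.1, this is the true run up to step $j$, and $\mathbf w_j=(1+O(\lambda),1+O(\lambda),\mathbf 0)\in K$.

Continue on $\tilde{\mathcal L}$. We have $\tilde{\mathcal L}(\mathbf w_j)=p_3/128+O(\lambda)$ and $\|\nabla\tilde{\mathcal L}(\mathbf w_j)\|=\sqrt2\,p_3/64+O(\lambda)$. Each step decreases $\tilde{\mathcal L}$ by at least $\frac\eta2\|\nabla\tilde{\mathcal L}\|^2$. So for small $\lambda$ we have $\tilde{\mathcal L}(\mathbf w_k)<p_3/128$ for all $k>j$. This forces $|r_k-b_k-1|<1$ and $|b_k-1|<1$, so $\mathbf w_k\in K$.

Thus, from step $j$ on, the true run is gradient descent with $\eta\le1$ on the convex $1$-smooth function $\tilde{\mathcal L}$. It converges to a minimizer of $\tilde{\mathcal L}$, which is a point of $Z$. This proves part 3. ∎
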